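# A short proof of Poliquin's extension of Attouch's theorem, with a correction to its radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1992, Poliquin extended Attouch's theorem to equi primal-lower-nice functions on $\mathbb R^n$ that have a common quadratic minorant. We give a short proof that uses neither Attouch's theorem nor any earlier integration theorem. Its main step is that two such functions with the same subgradients have common minimizers once a suitable quadratic and a logarithmic barrier are added. The proof also shows that the printed statement needs a correction. Let $\sigma$ be the radius and $\mu$ the slope constant in the definition of primal lower-nice. Normalized graph convergence of the subgradients implies epi-convergence on the whole ball of radius $\sigma$ when $\sigma\le\mu$, and this implication is false for every $\sigma>\mu$. For arbitrary constants we obtain epi-convergence near the normalization point, and on the whole ball if the limit has connected domain there. The remaining assertions of the theorem hold for all constants, provided that the limit is proper on the ball.

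## 1. Introduction

When a minimization problem is approximated, one would like its first-order conditions to be approximated as well. Both requirements can be expressed through set convergence, which we recall first.

Sets $C_\nu$ *converge* to $C$ if each point of $C$ is the limit of a sequence $c_\nu\in C_\nu$, and each limit of such points along a subsequence lies in $C$. (Sequences need only be defined for large $\nu$.) Functions $f_\nu$ on $\mathbb R^n$ *epi-converge* to $f$, written $f_\nu\xrightarrow{e}f$, if their epigraphs converge to that of $f$. Equivalently [14, Proposition 7.2], at each point $x$,

$$\liminf f_\nu(y_\nu)\ge f(x)\quad\text{for every sequence } y_\nu\to x,\tag{1.1}$$

$$\limsup f_\nu(y_\nu)\le f(x)\quad\text{for some sequence } y_\nu\to x.\tag{1.2}$$

Epi-convergence *on an open set* $U$ means that (1.1) and (1.2) hold at each $x\in U$. The limit is then lower semicontinuous on $U$. Similarly, convergence of graphs on $U$ concerns only pairs $(x,u)$ with $x\in U$. Nothing is asserted at boundary points of $U$.

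Attouch's theorem [1, Theorem 3.66] concerns closed proper convex functions. It identifies their epi-convergence with graph convergence of their subdifferentials, together with a normalization of the values at one point. Poliquin [12, Theorem 2.1] extended it to *equi primal-lower-nice* functions, defined in §2, and applied it to second-order epi-derivatives. His proof transfers the problem to a quadratic conjugate in $n+1$ variables and applies Attouch's theorem there. It also needs the subdifferential formula for that conjugate, the theorems of Minty and Carathéodory, and differentiability of convex functions on a dense set. Partial extensions to Hilbert space are due to Levy, Poliquin and Thibault [9].

The difficulty in such theorems is *integration*, that is, recovering a function from its subgradients. For the convex case see [4] and the discussion in [7, §1]. Local integration of primal lower-nice functions was proved by Poliquin [11], and in Hilbert space in [15, 2]. Prox-regular functions are treated in [3]. The established method, which goes back to Moreau [10], transfers the equality of subdifferentials to regularized functions. Ivanov, Konstantinov and Zlateva [8] have a different proof, valid in Banach spaces, based on slopes, Ekeland's principle and orbits of set-valued mappings.

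Here integration is carried out in Lemma 2.1, by adding two inequalities and telescoping a sum. We need no uniqueness or continuity of proximal points, no differentiability of envelopes, and no conjugates or monotone operators. The proof of the theorem quotes two general results:

* *Compactness* [14, Theorem 7.6]: every sequence of functions on $\mathbb R^n$ has a subsequence that epi-converges to a function with values in $[-\infty,+\infty]$.
* Rockafellar's formula (2.3) for Clarke subgradients, which serves only to restate the result in terms of those subgradients.

Several ingredients are borrowed. Combining compactness with uniqueness of the limit is a standard method in variational convergence [1, 6]. The approximation of subgradients in part (a) is the usual stability argument for viscosity solutions [5]. Regularization comes from [10, 11], the telescoping sum is familiar from the integration of convex subdifferentials, and an unspecified barrier function already appears in [12]. Our contribution is to compare common minimizers directly, using a barrier whose curvature compensates for its gradient on balls of radius up to the constant $\mu$ of Definition 2.1.

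This radius cannot be increased. Part (b) of [12, Theorem 2.1] asserts epi-convergence on the whole ball of radius $\sigma$, with no relation between $\sigma$ and $\mu$. **That assertion is false whenever $\sigma>\mu$** (Example 2.1). We prove it whenever $\sigma\le\mu$, and thus for exactly those constants for which it is true. For $\sigma>\mu$ we prove a local form of it, together with all the other conclusions. We also make explicit that the limit in part (a) must be proper on the ball, as the constants $f_\nu\equiv\nu$ show. The application in [12] needs only the case $\sigma=\mu$ (Remark 2.1).

## 2. Main results

Functions take values in $\mathbb R\cup\{+\infty\}$, and $\operatorname{dom}f$ is the set where $f$ is finite. For $x\in\operatorname{dom}f$, the set $\partial_pf(x)$ of *proximal subgradients* consists of the vectors $u$ such that, for some $t>0$,

$$f(y)\ge f(x)+\langle u,y-x\rangle-\frac t2\|y-x\|^2\tag{2.1}$$

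for all $y$ near $x$. It is a convex subset of the Clarke subdifferential $\partial f(x)$. Both sets are empty when $x\notin\operatorname{dom}f$. Taylor's formula gives *Fermat's rule*: if $\varphi$ is $C^2$ near $x$ and $f+\varphi$ has a finite local minimum at $x$, then $-\nabla\varphi(x)\in\partial_pf(x)$.

**Definition 2.1** ([12]). Let $\sigma,\mu,T>0$ and $U=\{x:\|x-\bar x\|<\sigma\}$. A function $f$, lower semicontinuous on $U$, is *primal lower-nice at $\bar x$ with constants $\sigma,\mu,T$* if (2.1) holds whenever $x,y\in U$, $u\in\partial_pf(x)$, $t\ge T$ and $\|u\|\le\mu t$. A family is *equi primal-lower-nice* if its members share the constants.

With the continuous function $t(u)=\max\{T,\|u\|/\mu\}$, the condition reads

$$f(y)\ge f(x)+\langle u,y-x\rangle-\frac{t(u)}2\|y-x\|^2\quad\text{for all }y\in U,\tag{2.2}$$

whenever $x\in U$ and $u\in\partial_pf(x)$.

The next fact is known [11, Proposition 3.5]. We include a proof because we use it on all of $U$.

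**Proposition 2.1.** *If $f$ is as in Definition 2.1, then $\partial f=\partial_pf$ on $U$.*

*Proof.* Let $x\in U\cap\operatorname{dom}f$, and consider all sequences $u_j\in\partial_pf(x_j)$ with $x_j\to x$ and $f(x_j)\to f(x)$. Let $L$ be the set of limits of such $u_j$, and $L^\infty$ the set of limits of $\lambda_ju_j$ with $\lambda_j\downarrow0$. Rockafellar's formula [13], valid for any function finite at $x$ and lower semicontinuous near $x$, is

$$\partial f(x)=\operatorname{cl}\operatorname{co}(L+L^\infty).\tag{2.3}$$

Passing to the limit in (2.2) shows that $L=\partial_pf(x)$. In particular this convex set is closed (take $x_j=x$). Multiplying (2.2) by $\lambda_j$ before passing to the limit gives, for $v\in L^\infty$,

$$0\ge\langle v,y-x\rangle-\frac{\|v\|}{2\mu}\|y-x\|^2\quad\text{for all }y\in U\cap\operatorname{dom}f.$$

Adding this to (2.2) yields $L+L^\infty\subset\partial_pf(x)$. Now apply (2.3). □

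We can now state the theorem.

**Theorem 2.1** (Poliquin's theorem, corrected). *Let $f_\nu:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous functions with a common quadratic minorant. Suppose that they are equi primal-lower-nice at $\bar x$ with constants $\sigma,\mu,T$, and let $U=\{x:\|x-\bar x\|<\sigma\}$.*

(a) *Suppose that $f_\nu\xrightarrow{e}f$ on $U$, with $f\not\equiv+\infty$ on $U$. Then $\operatorname{gph}\partial f_\nu\to\operatorname{gph}\partial f$ on $U$. Moreover, some sequence $(x_\nu,u_\nu)\in\operatorname{gph}\partial f_\nu$ converges to a pair $(\tilde x,\tilde u)\in\operatorname{gph}\partial f$, with $\tilde x\in U$ and $f_\nu(x_\nu)\to f(\tilde x)$.*

(b) *Suppose that*

* (b′) *$\operatorname{gph}\partial f_\nu$ converges on $U$, and*
* (b″) *some sequence $(x_\nu,u_\nu)\in\operatorname{gph}\partial f_\nu$ converges to a pair $(\tilde x,\tilde u)$ with $\tilde x\in U$, and $f_\nu(x_\nu)\to\alpha\in\mathbb R$.*

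*Then there is a lower semicontinuous $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ such that $\operatorname{gph}\partial f_\nu\to\operatorname{gph}\partial f$ on $U$, $\tilde u\in\partial f(\tilde x)$, $f(\tilde x)=\alpha$, and $f_\nu\xrightarrow{e}f$ on every open ball $B$ of radius at most $\mu$ with $\tilde x\in B\subset U$. If $\sigma\le\mu$, or if $U\cap\operatorname{dom}f$ is connected, then $f_\nu\xrightarrow{e}f$ on all of $U$.*

*In both parts, $f$ is primal lower-nice at $\bar x$ with the same constants $\sigma,\mu,T$.*

Part (b) rests on the following lemma.

**Lemma 2.1.** *Let $f$ and $g$ be lower semicontinuous and bounded below on $U$, with $\partial_pf\subset\partial_pg$ on $U$. Suppose that $g$ is primal lower-nice at $\bar x$ with constants $\sigma,\mu,T$. If $B\subset U$ is an open ball of radius $r\le\mu$, then $g-f$ is finite and constant on $B\cap\operatorname{dom}f$.*

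*Proof.* Place the origin at the center of $B$, and fix $a,b\in B\cap\operatorname{dom}f$. For $k\ge T$, $z$ in the segment $[a,b]$, and $y\in B$, put

$$\beta(y)=-\frac12\log(r^2-\|y\|^2),\qquad\varphi_z(y)=\beta(y)+\frac k2\|y-z\|^2.$$

Let $m_f(z)=\inf_B(f+\varphi_z)$ and $m_g(z)=\inf_B(g+\varphi_z)$. Since $\beta$ tends to $+\infty$ at the boundary of $B$, the infimum $m_f(z)$ is finite and attained. Choose any minimizer $x_z$. Comparing it with whichever of $a,b$ is nearer to $z$ gives

$$\|x_z-z\|^2\le\frac14\|b-a\|^2+\frac{2C}k,\qquad C=\max_{\{a,b\}}(f+\beta)-\inf_B(f+\beta).$$

Since $\|b-a\|<2\mu$, for all large $k$ we have $\|x_z-z\|\le\mu$ for every $z\in[a,b]$. Fix such a $k$.

*Claim. The point $x=x_z$ also minimizes $g+\varphi_z$ on $B$, and $g(x)$ is finite.*

*Proof of Claim.* Set $s=1/(r^2-\|x\|^2)$, so that $\nabla\beta(x)=sx$. By Fermat's rule,

$$u:=-\nabla\varphi_z(x)=k(z-x)-sx\in\partial_pf(x)\subset\partial_pg(x).$$

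Thus $g(x)$ is finite. Since $\|z-x\|\le\mu$ and $\|x\|\le\mu$, we have $\|u\|\le\mu(k+s)$. Definition 2.1 therefore gives, for $y\in B$,

$$g(y)\ge g(x)+\langle u,y-x\rangle-\frac{k+s}2\|y-x\|^2.\tag{2.4}$$

Concavity of the logarithm gives $\beta(y)-\beta(x)\ge\frac s2(\|y\|^2-\|x\|^2)$. Expanding the squares about $x$, we obtain

$$\varphi_z(y)\ge\varphi_z(x)-\langle u,y-x\rangle+\frac{k+s}2\|y-x\|^2.\tag{2.5}$$

The sum of (2.4) and (2.5) proves the Claim.

Now let $d=m_g-m_f$ and $z,z'\in[a,b]$. Test the infimum $m_g(z')$ at $x_z$, and the infimum $m_f(z)$ at $x_{z'}$. By the Claim,

$$
\begin{aligned}
d(z')-d(z)&=[m_g(z')-m_g(z)]+[m_f(z)-m_f(z')]\\
&\le(\varphi_{z'}-\varphi_z)(x_z)+(\varphi_z-\varphi_{z'})(x_{z'})\\
&=k\langle z'-z,\;x_{z'}-x_z\rangle.
\end{aligned}
$$

Divide $[a,b]$ into $N$ equal steps and add these inequalities. Both sides telescope, leaving

$$d(b)-d(a)\le\frac kN\langle b-a,\;x_b-x_a\rangle.$$

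Letting $N\to\infty$ gives $d(b)\le d(a)$. By symmetry, $d(a)=d(b)$.

Finally let $k\to\infty$. For $z\in\{a,b\}$, lower semicontinuity and boundedness below give $m_f(z)\to f(z)+\beta(z)$ and $m_g(z)\to g(z)+\beta(z)$. Hence $g(a)-f(a)=g(b)-f(b)$ in $\mathbb R\cup\{+\infty\}$. So $g-f$ is constant on $B\cap\operatorname{dom}f$. The constant is finite, because both functions are finite at the point $x$ of the Claim. □

**Proof of Theorem 2.1.** By Proposition 2.1, $\partial f_\nu=\partial_pf_\nu$ on $U$.

*Proof of part* (a). The function $f$ is lower semicontinuous and bounded below on $U$.

Suppose first that, along a subsequence, pairs $(x_\nu,u_\nu)\in\operatorname{gph}\partial_pf_\nu$ converge to $(x,u)$ with $x\in U$. Given $y\in U$, choose $y_\nu\to y$ as in (1.2), and apply (2.2) to $f_\nu$ at $x_\nu,u_\nu,y_\nu$. Along the subsequence, this and (1.1) yield

$$f(x)\le\liminf f_\nu(x_\nu)\le\limsup f_\nu(x_\nu)\le f(y)-\langle u,y-x\rangle+\frac{t(u)}2\|y-x\|^2.\tag{2.6}$$

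Taking $y\in U\cap\operatorname{dom}f$ shows that $f(x)$ is finite. Thus $(x,u)$ satisfies (2.2), and in particular $u\in\partial_pf(x)$. Taking $y=x$ shows that $f_\nu(x_\nu)\to f(x)$.

Conversely, let $x\in U$ and $u\in\partial_pf(x)$. Put $q(y)=\frac c2\|y-x\|^2-\langle u,y-x\rangle$. For $c$ large, $x$ is the only minimizer of $f+q$ on a small closed ball $K\subset U$ centered at $x$. Let $x_\nu$ minimize $f_\nu+q$ on $K$, and choose $y_\nu\to x$ as in (1.2). Every cluster point $x'$ of $(x_\nu)$ satisfies

$$(f+q)(x')\le\limsup(f_\nu+q)(x_\nu)\le\limsup(f_\nu+q)(y_\nu)\le(f+q)(x).$$

Hence $x_\nu\to x$. For large $\nu$ the minimum is finite and $x_\nu$ is interior to $K$. Fermat's rule then gives $u_\nu:=u-c(x_\nu-x)\in\partial_pf_\nu(x_\nu)$, and $u_\nu\to u$.

Together, these two paragraphs show that $\operatorname{gph}\partial f_\nu\to\operatorname{gph}\partial_pf$ on $U$, and that every pair in the limit satisfies (2.2). So $f$ is primal lower-nice with the same constants, and $\partial_pf=\partial f$ on $U$ by Proposition 2.1.

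The limit graph is nonempty, by Fermat's rule at a minimizer of $f-\log(\sigma^2-\|\cdot-\bar x\|^2)$ on $U$. By (2.6), any of its points will serve as $(\tilde x,\tilde u)$.

*Proof of part* (b). Call $g$ a *cluster function* if some subsequence of $(f_\nu)$ epi-converges to $g$ on $\mathbb R^n$. Such a function is lower semicontinuous, lies above the common quadratic minorant, and satisfies $g(\tilde x)\le\alpha$ by (1.1). Part (a) therefore applies to the subsequence. It shows that $g$ is primal lower-nice with constants $\sigma,\mu,T$, and that the graph of $\partial g=\partial_pg$ over $U$ is the limit in (b′). Also $\tilde u\in\partial g(\tilde x)$ and $g(\tilde x)=\alpha$, by (2.6).

By compactness there is a cluster function $f$. It has all the asserted properties except possibly epi-convergence of the full sequence.

Let $g$ be any cluster function. Apply Lemma 2.1 to $(f,g)$ and to $(g,f)$. On each open ball $B\subset U$ of radius at most $\mu$, the two functions have the same domain and differ there by a constant. If $\tilde x\in B$, the constant is zero, so $g=f$ on $B$. When $\sigma\le\mu$ we may take $B=U$. In any case, $U\cap\operatorname{dom}g=U\cap\operatorname{dom}f$, and $g-f$ is locally constant on this set and vanishes at $\tilde x$. If the set is connected, then again $g=f$ on $U$.

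It remains to check (1.1) and (1.2) at any point $x$ where all cluster functions agree with $f$. If (1.1) failed, compactness would give a cluster function with $g(x)<f(x)$. If (1.2) failed, then $f(x)$ would be finite and $(x,f(x))$ would be bounded away from $\operatorname{epi}f_\nu$ along a subsequence. Compactness would then give a cluster function with $g(x)>f(x)$. This proves the theorem. □

We next show that part (b) has to be restricted.

**Example 2.1.** Let $\sigma>\mu>0$ and $T>0$ be arbitrary. Choose $a,b\in U$ with $\ell=\|b-a\|>2\mu$, and put $\varepsilon=T\ell(\ell/2-\mu)>0$. Define

$$f_\nu(a)=0,\qquad f_\nu(b)=(-1)^\nu\varepsilon,\qquad f_\nu=+\infty\ \text{ elsewhere}.$$

These functions are lower semicontinuous and bounded below by $-\varepsilon$. If $\{x,y\}=\{a,b\}$, $t\ge T$ and $\|u\|\le\mu t$, then

$$\langle u,y-x\rangle-\frac t2\ell^2\le t\ell\Big(\mu-\frac\ell2\Big)\le-\varepsilon\le f_\nu(y)-f_\nu(x).$$

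The other cases of (2.1) are trivial, so the $f_\nu$ are equi primal-lower-nice with constants $\sigma,\mu,T$. The graph of $\partial f_\nu$ is $\{a,b\}\times\mathbb R^n$ for every $\nu$, and (b″) holds with $(x_\nu,u_\nu)=(a,0)$. Nevertheless the sequence does not epi-converge at $b$. If $\sigma>2\mu$, either $a$ or $b$ can be taken to be $\bar x$.

The proof in [12] begins part (b) by reducing the assertion on $U$ to the same assertion on a small neighborhood of $\bar x$. The example with $a=\bar x$ shows that this reduction is not valid.

**Remark 2.1.** The correction does not affect the application in [12] to second-order difference quotients. Let $f$ be primal lower-nice at $\bar x$ with constants $\sigma,\mu,T$, let $\bar v\in\partial f(\bar x)$, and put

$$k_\tau(\xi)=\tau^{-2}\big[f(\bar x+\tau\xi)-f(\bar x)-\tau\langle\bar v,\xi\rangle\big].$$

Then $w\in\partial_pk_\tau(\xi)$ if and only if $\bar v+\tau w\in\partial_pf(\bar x+\tau\xi)$. Fix $R>0$, let $0<\tau\le\min\{\sigma,\mu/2\}/R$, and set $T'=\max\{T,2\|\bar v\|/\mu\}$. If $t\ge T'$ and $\|w\|\le Rt$, then $\|\bar v+\tau w\|\le\mu t$. Hence these $k_\tau$ are equi primal-lower-nice at $0$ with constants $R,R,T'$.

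Since $k_\tau(0)=0$ and $0\in\partial_pk_\tau(0)$, condition (b″) holds, and $k_\tau\ge-T'R^2/2$ on $\|\xi\|<R$. Redefine $k_\tau$ to equal this lower bound outside that ball. The case $\sigma=\mu=R$ of Theorem 2.1 then applies along every sequence $\tau\downarrow0$, and $R$ is arbitrary.

## References

1. H. Attouch, *Variational convergence for functions and operators*, Pitman, 1984.
2. F. Bernard, L. Thibault and D. Zagrodny, *Integration of primal lower nice functions in Hilbert spaces*, J. Optim. Theory Appl. **124** (2005), 561–579.
3. S. Boralugoda and R. A. Poliquin, *Local integration of prox-regular functions in Hilbert spaces*, J. Convex Anal. **13** (2006), 27–36.
4. C. Combari and L. Thibault, *On the graph convergence of subdifferentials of convex functions*, Proc. Amer. Math. Soc. **126** (1998), 2231–2240.
5. M. G. Crandall, H. Ishii and P.-L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc. **27** (1992), 1–67.
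6. G. Dal Maso, *An introduction to Γ-convergence*, Birkhäuser, 1993.
7. A. Daniilidis, D. Salas and S. Tapia-García, *A slope generalization of Attouch theorem*, arXiv:2311.10849.
8. M. Ivanov, M. Konstantinov and N. Zlateva, *Subdifferential determination of a primal lower regular function on a Banach space*, arXiv:2502.13466.
9. A. B. Levy, R. Poliquin and L. Thibault, *Partial extensions of Attouch's theorem with applications to proto-derivatives of subgradient mappings*, Trans. Amer. Math. Soc. **347** (1995), 1269–1294.
10. J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France **93** (1965), 273–299.
11. R. A. Poliquin, *Integration of subdifferentials of nonconvex functions*, Nonlinear Anal. **17** (1991), 385–398.
12. R. A. Poliquin, *An extension of Attouch's theorem and its application to second-order epi-differentiation of convexly composite functions*, Trans. Amer. Math. Soc. **332** (1992), 861–874.
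13. R. T. Rockafellar, *Proximal subgradients, marginal values, and augmented Lagrangians in nonconvex optimization*, Math. Oper. Res. **6** (1981), 424–436.
14. R. T. Rockafellar and R. J.-B. Wets, *Variational analysis*, Springer, 1998.
15. L. Thibault and D. Zagrodny, *Integration of subdifferentials of lower semicontinuous functions on Banach spaces*, J. Math. Anal. Appl. **189** (1995), 33–58.
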